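\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A Sharp Threshold for Worst-Case Noise Amplification by the Debiased Quadratic Sinkhorn Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Discrete distributions can be clustered by running spectral clustering on their pairwise Sinkhorn divergences. Wang, Qiao and Fan conjectured that this matrix becomes less robust to noise as the regularization $\varepsilon$ grows. We study a worst-case form of the conjecture for the debiased Sinkhorn divergence with squared Euclidean cost. The distributions lie in a fixed compact subset of $\R^d$ containing a segment, and noise acts by convolution with $\mathcal N(0,\sigma^2\mathbf I)$. Such noise never increases a Wasserstein distance or a translation-invariant maximum mean discrepancy. We prove that it increases the Sinkhorn divergence by at most a constant factor if and only if $\varepsilon\le2\sigma^2$. Above this threshold, the worst factor is $(\varepsilon/2\sigma^2)^{m+o(m)}$ for uniformly weighted clouds of $m$ points, and $(\varepsilon/2\sigma^2)^{2m+o(m)}$ for arbitrary weights. As a consequence, noise can reduce spectral clustering to chance on clusters whose separation ratio is exponential in $m$. The upper bounds rest on a dimension-free Harnack inequality for the Sinkhorn divergence. The lower bounds come from complex zeros associated with the Schr\"odinger potential of a Gaussian mixture.
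\end{abstract}

\end{frontmatter}

\section{Introduction and Related Works}

Documents, images and point clouds are often modeled as discrete distributions. Early methods clustered such data around Wasserstein barycenters \cite{LiWang,Ye}. Wang, Qiao and Fan \cite{WQF} proposed discrete distribution spectral clustering (DDSC), which instead cuts the nearest neighbor graph of a divergence. They consider the maximum mean discrepancy (MMD), the Wasserstein distance and the Sinkhorn divergence \cite{Cuturi}, and give guarantees against sampling error.

Measurement noise is treated in \cite{WQF} by experiment only. The authors add Gaussian noise to the data and record the relative change of the distance matrix. MMD changes most, and the Sinkhorn divergence interpolates between optimal transport ($\varepsilon=0$) and an MMD ($\varepsilon=\infty$). They therefore conjecture that robustness deteriorates as $\varepsilon$ grows. We ask how strong a guarantee against noise is possible. The results we know of leave three gaps.
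\begin{itemize}
\item \textbf{The endpoints do not explain the middle.} Convolution contracts Wasserstein distances (see \cite{GG}) and translation-invariant MMDs, because these are jointly convex. The debiased Sinkhorn divergence $S_\varepsilon$ \cite{Ramdas,Genevay,Feydy} is not jointly convex. This was shown by Lavenant et al.\ \cite{Lavenant}, the work closest to ours. They also show that the Hessian of $S_\varepsilon$ is equivalent to a kernel norm which depends on the base measure. Noise changes the base measure, so two different norms must be compared.
\item \textbf{Additive comparisons lose small entries.} Feng \cite[Theorem 6.4]{Feng} bounds $W_2^2$ by a multiple of $S_\varepsilon+\varepsilon d$. Estimates of this kind cannot control the relative error of small divergences, and the smallest divergences determine the graph.
\item \textbf{Results on Gaussian mixtures concern other divergences.} Gaussian mixtures have been compared through their moments \cite{WuYang} and through $f$-divergences \cite{JPW,JungGao,LeeMa}. These comparisons do not involve the Sinkhorn divergence of the mixing measures.
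\end{itemize}

We work with the debiased divergence for the squared Euclidean cost, and model noise as convolution with $\mathcal N(0,\sigma^2\mathbf I)$. Our contributions are as follows.
\begin{itemize}
\item We prove a Harnack inequality for $S_\varepsilon$ (Theorem~\ref{thm:harnack}). It implies that, for $\varepsilon\le2\sigma^2$ and data in a fixed ball, noise increases $S_\varepsilon$ by at most a dimension-free factor (Theorem~\ref{thm:robust}).
\item For every $\varepsilon>2\sigma^2$, we show that no constant factor is possible, even on a segment. We determine the exact exponential growth rate of the worst factor in the number of support points, on a fixed compact set (Theorem~\ref{thm:rate}). The rate increases strictly with $\varepsilon$, which proves an asymptotic worst-case form of the conjecture in this range.
\item For every $\varepsilon>2\sigma^2$, we construct clusters with an exponentially large separation ratio that DDSC recovers exactly without noise, and at chance level with noise (Theorem~\ref{thm:cluster}).
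\end{itemize}
The value $\varepsilon=2\sigma^2$ is also the one at which entropic transport agrees with maximum likelihood deconvolution \cite{RigolletWeed}.

\textbf{Notations} ~Throughout, $\Omega\subset\R^d$ is a compact set that lies in the ball $B(0,R)$ and contains a segment of positive length. We write $\cP$ for the probability measures on $\Omega$, $\cP_m$ for those with at most $m$ atoms, and $\cU_m$ for those of the form $\frac1m\sum_{i=1}^m\delta_{x_i}$. The mean of $\mu$ is $\bar\mu$. Both $\mathcal N(0,\sigma^2\mathbf I)$ and its density are denoted by $\gamma_\sigma$, and $Z$ is a standard Gaussian vector. For $\varepsilon,\sigma>0$ we put
\[
\mu^\sigma=\mu*\gamma_\sigma,\qquad \lambda=\frac{\varepsilon}{2\sigma^2}.
\]
In asymptotic statements, $\Omega,d,\varepsilon,\sigma$ are fixed.

\section{Preliminary Knowledge}

\subsection{Sinkhorn Divergences}
For probability measures with finite second moments, let
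\begin{align}
\OT_\varepsilon(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\dd\pi+\varepsilon\,\KL(\pi\|\mu\otimes\nu),\\
S_\varepsilon(\mu,\nu)&=\OT_\varepsilon(\mu,\nu)-\tfrac12\OT_\varepsilon(\mu,\mu)-\tfrac12\OT_\varepsilon(\nu,\nu),
\end{align}
where $\Pi(\mu,\nu)$ is the set of couplings. The divergence $S_\varepsilon$ is nonnegative and vanishes only when $\mu=\nu$ (see \cite{Feydy} for compact supports; Theorem~\ref{thm:harnack} also gives this). If $\mu_0,\nu_0$ are the centered versions of $\mu,\nu$, expanding the square gives
\begin{equation}\label{eq:mean}
S_\varepsilon(\mu,\nu)=|\bar\mu-\bar\nu|^2+S_\varepsilon(\mu_0,\nu_0).
\end{equation}

The formula displayed in \cite{WQF} is the raw cost without the two correction terms, whereas the interpolation behind the conjecture is a property of $S_\varepsilon$. For the raw cost our question has a trivial answer. Noise turns $\OT_\varepsilon(\delta_x,\delta_y)=|x-y|^2$ into $|x-y|^2+\OT_\varepsilon(\gamma_\sigma,\gamma_\sigma)$, so the relative error is unbounded for every $\varepsilon>0$. We therefore study $S_\varepsilon$.

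\subsection{Discrete Distribution Spectral Clustering}
DDSC takes a matrix $\mathbf D$ of divergences between $N$ distributions, and integers $\tau$ and $K$. It joins each distribution to its $\tau$ nearest neighbors with positive weights, symmetrizes the graph, and applies normalized spectral clustering. We only use the following fact \cite{Luxburg}. If the graph has exactly $K$ connected components and the final $K$-means step is solved exactly, then the output is the partition into components.

\section{Clustering Discrete Distributions under Noise}

\subsection{Motivation and Problem Formulation}
In the model of \cite{WQF}, the $i$-th data set is sampled from $\mu_i$, and the computed matrix estimates the divergences between the $\mu_i$. If independent Gaussian noise is added to each sample, the data come from $\mu_i^\sigma$ instead. We thus compare
\[
D_{ij}=S_\varepsilon(\mu_i,\mu_j)\qquad\text{with}\qquad D^\sigma_{ij}=S_\varepsilon(\mu_i^\sigma,\mu_j^\sigma).
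\]
Their difference is the part of the error that more samples cannot remove.

\begin{definition}[Noise amplification]
For a class $\mathcal Q\subset\cP$ and a level $\xi>0$, let
\begin{align*}
\cA(\mathcal Q)&=\sup\left\{\frac{S_\varepsilon(\mu^\sigma,\nu^\sigma)}{S_\varepsilon(\mu,\nu)}:\ \mu,\nu\in\mathcal Q,\ \mu\ne\nu\right\},\\
\omega(\xi)&=\sup\left\{S_\varepsilon(\mu^\sigma,\nu^\sigma):\ \mu,\nu\in\cP,\ S_\varepsilon(\mu,\nu)\le\xi\right\}.
\end{align*}
\end{definition}
The relative error $(D^\sigma_{ij}-D_{ij})/D_{ij}$ used in \cite{WQF} is always at least $-1$, and its supremum over $\mathcal Q$ is $\cA(\mathcal Q)-1$. For Wasserstein distances and translation-invariant MMDs, the corresponding amplification is at most $1$.

\subsection{Separated Clusters}
Noise can blur fine differences between clusters under any divergence. To exclude this cause of failure, we consider clusters that differ in their means, which noise preserves.

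\begin{definition}[$\Gamma$-separated family]
Let $\mu_1,\dots,\mu_N$, not necessarily distinct, be divided into $K$ groups of size $\tau+1\ge2$. The family is $\Gamma$-separated if, whenever $i$ and $j$ are in different groups,
\[
|\bar\mu_i-\bar\mu_j|^2>\Gamma\max\{D_{i'j'}:\ i',j'\text{ in a common group}\}.
\]
\end{definition}
By \eqref{eq:mean}, DDSC applied to $\mathbf D$ recovers the groups of every $1$-separated family.

\section{Theoretical Guarantees and Their Limits}

\subsection{Robustness Analysis}
All our upper bounds start from the following inequality, which needs no bound on the supports.

\begin{theorem}[Harnack inequality for the Sinkhorn divergence]\label{thm:harnack}
Let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments, and let $P$ denote convolution with $\mathcal N(0,\frac\varepsilon2\mathbf I)$. For every measurable $\phi$ bounded between two positive constants,
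\begin{equation}\label{eq:harnack}
\int\log P\phi\dd\mu\le\frac12\int\log P(\phi^2)\dd\nu+\frac{S_\varepsilon(\mu,\nu)}{\varepsilon}.
\end{equation}
Consequently, if $\varepsilon\le2\sigma^2$, then
\begin{equation}\label{eq:kl}
\KL(\mu^\sigma\|\nu^\sigma)\le\frac2\varepsilon\,S_\varepsilon(\mu,\nu).
\end{equation}
\end{theorem}
For two Dirac masses, \eqref{eq:harnack} is the Gaussian case of F.-Y.\ Wang's Harnack inequality \cite{FYWang} with exponent $2$, whose constant is optimal. Inequality \eqref{eq:kl} is an analogue of the classical bound $\KL(\mu^\sigma\|\nu^\sigma)\le W_2^2(\mu,\nu)/2\sigma^2$. Combining that bound with \cite{Feng} would leave an additive term of order $\varepsilon d/\sigma^2$, which \eqref{eq:kl} removes. The proof is in \ref{app:harnack}.

\begin{theorem}[Bounded amplification]\label{thm:robust}
If $\varepsilon\le2\sigma^2$, then $\cA(\cP)\le2C_0$, where
\[
C_0=1+24\,\varepsilon^{-2}(\sigma^2+R^2)(\sigma^2+4R^2)\,e^{4R^2/\sigma^2}.
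\]
\end{theorem}
The constant depends on neither the dimension nor the number of atoms, and the critical value $\varepsilon=2\sigma^2$ is included. The proof is in \ref{app:robust}.

\subsection{Amplification Analysis}
Our main result shows that the range of Theorem~\ref{thm:robust} cannot be extended, and describes what happens beyond it.

\begin{theorem}[Exact amplification rates]\label{thm:rate}
Suppose $\lambda=\varepsilon/2\sigma^2>1$. Then, as $m\to\infty$ and $\xi\to0$,
\begin{enumerate}
\item[(a)] $\cA(\cU_m)=\lambda^{m+o(m)}$;
\item[(b)] $\cA(\cP_m)=\lambda^{2m+o(m)}$;
\item[(c)] $\omega(\xi)=\xi\,\lambda^{(1+o(1))\ell(\xi)}$, where $\ell(\xi)=\log(1/\xi)/\log\log(1/\xi)$.
\end{enumerate}
The lower bounds are achieved by finitely supported measures on a segment.
\end{theorem}
The upper bounds are proved in \ref{app:upper} and the lower bounds in \ref{app:lower}. Together with Lemma~\ref{lem:noisyupper} below, the theorem also shows that \eqref{eq:kl} fails with every constant when $\varepsilon>2\sigma^2$.

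The lower bounds use a perturbation that resembles a $j$-th derivative. The clean divergence tests it only against a fixed multiple of entire functions of growth $e^{|z|^2/\varepsilon}$. The noisy divergence also tests it against $(y-\zeta)^{-1}*\gamma_\sigma$, where $\zeta$ is a complex zero of the exponentiated Schr\"odinger potential of $\mu^\sigma$. Because of the pole, this function grows like $e^{|z|^2/2\sigma^2}$. The two growth rates produce the factor $\lambda^j$, and $j$ can be nearly as large as the number of free parameters of the distribution.

For the conjecture of \cite{WQF}, let $\varepsilon_1<\varepsilon_2$ with $\varepsilon_2>2\sigma^2$. By Theorems~\ref{thm:robust} and \ref{thm:rate}, the worst amplification at $\varepsilon_2$ exceeds that at $\varepsilon_1$ by a factor exponential in $m$. Proximity to an MMD is not the cause, since translation-invariant MMDs are never amplified. The worst case is also essential. For a fixed pair with different means, both divergences tend to $|\bar\mu-\bar\nu|^2$ as $\varepsilon\to\infty$, so the relative error tends to zero.

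\subsection{Correctness Analysis}
\begin{theorem}[Separation needed under noise]\label{thm:cluster}
\leavevmode
\begin{enumerate}
\item[(a)] DDSC applied to $\mathbf D^\sigma$ recovers the groups of every $\Gamma$-separated family in $\mathcal Q$ if $\Gamma\ge\cA(\mathcal Q)$. Thus $\Gamma=2C_0$ suffices on $\cP$ if $\lambda\le1$, and $\Gamma=\lambda^{m+o(m)}$ suffices on $\cU_m$ if $\lambda>1$.
\item[(b)] If $\lambda>1$, there are numbers $\Gamma_m=\lambda^{m-o(m)}$ with the following property. For all large $m$ and all $l\ge1$, some $\Gamma_m$-separated family in $\cU_m$, with $N=4l$, $K=2$ and $\tau=2l-1$, is clustered exactly from $\mathbf D$, while each cluster computed from $\mathbf D^\sigma$ contains exactly half of each true group.
\end{enumerate}
\end{theorem}
Hence a separation ratio independent of $m$ protects DDSC against noise exactly when $\varepsilon\le2\sigma^2$. The proof is in \ref{app:cluster}.

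\section{Conclusion}
On a compact set containing a segment, Gaussian convolution amplifies the debiased quadratic Sinkhorn divergence by a bounded factor exactly when $\varepsilon\le2\sigma^2$. Beyond that point, each free parameter of a discrete distribution asymptotically costs a factor $\varepsilon/2\sigma^2$. These are worst-case statements about population divergences. They do not describe the median error under one noise draw per atom, which is what \cite{WQF} measured, and Theorem~\ref{thm:rate}(c) shows that large amplification needs very small divergences. We have not compared two values of $\varepsilon$ below the threshold. We also leave open the best numerical constant in \eqref{eq:kl}, which Dirac masses show to be at least $1$.

\appendix

\section{Normalization and Self-Transport Potentials}\label{app:setup}
Dilating space by $\sqrt{2/\varepsilon}$ changes $\varepsilon$ to $2$ and preserves $\lambda$ and $S_\varepsilon/\varepsilon$. In all the appendices we therefore take
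\[
\varepsilon=2,\quad\lambda=\sigma^{-2},\quad \sT=\OT_\varepsilon/\varepsilon,\quad \sS=S_\varepsilon/\varepsilon,\quad k(x,y)=e^{-|x-y|^2/2}.
\]
Constants $c,C,C'$ are positive and may change from line to line. They may depend on $\Omega,d,\sigma$ and on fixed auxiliary parameters such as $t,s,\eta$, but not on the measures or on $m$.

Write $\langle\alpha,\beta\rangle_k=\iint k\dd\alpha\dd\beta$ and $e_x(z)=e^{\langle x,z\rangle-|x|^2}$. Completing the square gives, for $f\ge0$,
\begin{equation}\label{eq:shift}
\E[e_x(Z)e_y(Z)f(Z)]=k(x,y)\,\E f(Z+x+y).
\end{equation}
With $f=1$, this shows that $\langle\cdot,\cdot\rangle_k$ satisfies the Cauchy--Schwarz inequality. By Tonelli's theorem, it does so also for $\sigma$-finite positive measures.

We use the following standard result \cite[Theorem 4.2]{Nutz}. If $p,q$ have finite second moments, a coupling is optimal for $\sT(p,q)$ if and only if its density with respect to $p\otimes q$ has the form $e^{f(x)+g(y)}k(x,y)$. The potentials $f,g$ exist, are integrable, and are unique up to an additive constant. For $p=q$ we can take $f=g=\log a_p$. Then $\sT(p,p)=2\int\log a_p\dd p$, $\|a_pp\|_k=1$, and
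\[
\frac1{a_p(x)}=\int k(x,y)a_p(y)\dd p(y).
\]
We use this equation to define $a_p$ on all of $\R^d$. Cauchy--Schwarz gives $a_p\ge1$, and then Jensen's inequality gives
\begin{equation}\label{eq:abound}
0\le\log a_p(x)\le\frac12\int|x-y|^2\dd p(y).
\end{equation}
Put $F_p(y)=e^{|y|^2/2}/a_p(y)$ and $b_p=p/F_p$. Then
\begin{equation}\label{eq:F}
F_p(y)=\int e^{\langle x,y\rangle}\dd b_p(x),\qquad
H_p(x,y):=a_p(x)a_p(y)k(x,y)=\frac{e^{\langle x,y\rangle}}{F_p(x)F_p(y)}.
\end{equation}
So $\log F_p$ is convex, and $F_p$ extends to an entire function with $|F_p(z)|\le e^{|z|^2/2}$. The optimal self-coupling is $\pi_p=H_p\cdot p\otimes p$. For every $y$, the measure $\kappa_p^y=H_p(\cdot,y)\,p$ is a probability measure, and $\int\kappa_p^y\dd p(y)=p$.

\begin{lemma}[Decomposition of the divergence]\label{lem:dec}
If $p,q$ have finite second moments, then $\sS(p,q)=I+B$, where
\[
I=\min_{\pi\in\Pi(p,q)}\KL(\pi\|H_p\cdot p\otimes q),\qquad B=\int\log\frac{a_p}{a_q}\dd q .
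\]
Moreover, $0\le B\le\min\{\log\|a_pq\|_k,\ \KL(q\|p)\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:abound}, $\log a_p$ and $\log a_q$ are integrable for both measures. The definition of $H_p$ gives $\sT(p,q)=I+\int\log a_p\dd(p+q)$, which proves the identity. By Jensen's inequality,
\begin{align*}
-B&\le\log\int\frac{a_q}{a_p}\dd q=\log\langle a_qq,a_pp\rangle_k\le0,\\
2B&=\int\log\frac{H_p}{H_q}\dd\pi_q\le\log\iint H_p\dd q\dd q=\log\|a_pq\|_k^2 .
\end{align*}
Finally, if $\KL(q\|p)<\infty$, then $0\le\KL(\pi_q\|\pi_p)=2\KL(q\|p)-2B$.
\end{proof}

\section{Proof for Theorem~\ref{thm:harnack}}\label{app:harnack}
For $\phi=1$, the argument is a version of the kernel proof that $S_\varepsilon\ge0$ \cite{Feydy,Sejourne}. The additional step is to insert $\phi$ by means of \eqref{eq:shift}.

Here $P\phi(x)=\E\phi(x+Z)$. Let $u=P\phi$, $v=(P(\phi^2))^{-1/2}$ and
\[
J=\iint k(x,y)\,u(x)a_\mu(x)\,v(y)a_\nu(y)\dd\mu(x)\dd\nu(y).
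\]
Let $g$ be the logarithm of this integrand, and let $\pi$ be optimal for $\sT(\mu,\nu)$. The Donsker--Varadhan inequality gives
\[
\log J\ge\int g\dd\pi-\KL(\pi\|\mu\otimes\nu)=\int\log u\dd\mu+\int\log v\dd\nu-\sS(\mu,\nu).
\]
So \eqref{eq:harnack} follows once we show $J\le1$. Define
\[
U_1(z)=\int e_x(z)a_\mu(x)\dd\mu(x),\qquad U_2(z)=\int e_y(z)\,\phi(z-y)\,v(y)a_\nu(y)\dd\nu(y).
\]
By \eqref{eq:shift}, $\E[e_x(Z)e_y(Z)\phi(Z-y)]=k(x,y)u(x)$. Hence $J=\E[U_1(Z)U_2(Z)]$. Also $\E U_1(Z)^2=\|a_\mu\mu\|_k^2=1$. Applying \eqref{eq:shift} again,
\[
\E U_2(Z)^2=\iint v(y)v(y')\,\E[\phi(Z+y')\phi(Z+y)]\dd\pi_\nu(y,y')\le1,
\]
because the integrand is at most $1$ by Cauchy--Schwarz. Therefore $J\le1$.

Now take $\phi=e^{f/2}$ with $f$ bounded. Jensen's inequality on both sides of \eqref{eq:harnack} gives
\[
\int f\dd\mu^1-\log\int e^f\dd\nu^1\le2\sS(\mu,\nu).
\]
The supremum of the left side over $f$ is $\KL(\mu^1\|\nu^1)$. This proves \eqref{eq:kl} for $\sigma=1$, and the data processing inequality extends it to $\sigma\ge1$. \qed

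\section{Proof for Theorem~\ref{thm:robust}}\label{app:robust}
We use a transport inequality of Chen, Chewi and Niles-Weed \cite[Corollaries 1 and 2]{CCN}: if $\mu$ is supported in $B(0,R)$, then for every probability measure $q$,
\begin{equation}\label{eq:T2}
W_2^2(\mu^\sigma,q)\le12(\sigma^2+4R^2)e^{4R^2/\sigma^2}\,\KL(q\|\mu^\sigma).
\end{equation}
Theorem~\ref{thm:robust} follows at once from \eqref{eq:kl}, the symmetry of $\sS$, and the next lemma. The coupling step of its proof follows the semiconcavity approach to stability in \cite{CCGT}.

\begin{lemma}[Upper bound for the noisy divergence]\label{lem:noisyupper}
For every $\sigma>0$ and $\mu,\nu\in\cP$, we have $\sS(\mu^\sigma,\nu^\sigma)\le C_0\,\KL(\nu^\sigma\|\mu^\sigma)$.
\end{lemma}
\begin{proof}
Let $p=\mu^\sigma$ and $q=\nu^\sigma$. For fixed $y$, \eqref{eq:F} shows that $\kappa_p^y$ is a mixture, over $z\in B(0,R)$, of the probability densities
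\[
Q_z(x)\propto\exp\Big(-\frac{|x|^2}{2\sigma^2}-\log F_p(x)+\langle x,y\rangle+\frac{\langle x,z\rangle}{\sigma^2}\Big).
\]
Since $\log F_p$ is convex, the Brascamp--Lieb inequality \cite{BL} gives $\operatorname{Cov}Q_z\preceq\sigma^2\mathbf I$. The mean of $Q_z$ has Jacobian $\sigma^{-2}\operatorname{Cov}Q_z$ in $z$, so it is within distance $R$ of the mean of $Q_0$. Thus
\[
\nabla^2\log F_p(y)=\operatorname{Cov}\kappa_p^y\preceq(\sigma^2+R^2)\mathbf I .
\]
The measures $\kappa_p^y$ form an exponential family with log-partition function $\log F_p$. Hence $\KL(\kappa_p^y\|\kappa_p^{y'})\le\frac12(\sigma^2+R^2)|y-y'|^2$.

Let $(Y,Y')$ be a $W_2$-optimal coupling of $p$ and $q$, and given $(Y,Y')$ draw $X$ from $\kappa_p^Y$. Then $(X,Y')$ is a coupling of $p$ and $q$. Under $H_p\cdot p\otimes q$, the second coordinate has law $q$, and the first has conditional law $\kappa_p^{y'}$. By convexity of $\KL$, the term $I$ in Lemma~\ref{lem:dec} satisfies
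\[
I\le\E\,\KL(\kappa_p^Y\|\kappa_p^{Y'})\le\tfrac12(\sigma^2+R^2)W_2^2(p,q).
\]
Combine this with \eqref{eq:T2} and $B\le\KL(q\|p)$.
\end{proof}

\section{Proof for the Upper Bounds in Theorem~\ref{thm:rate}}\label{app:upper}
Let $\lambda>1$ and $\mu,\nu\in\cP$. Translate both measures so that $\bar\mu=0$. Their supports then lie in $B(0,2R)$. Let $\Delta_j=\int x^{\otimes j}\dd(\nu-\mu)$, with Frobenius norm $\|\Delta_j\|$, and set
\[
M(t)=\iint e^{t\langle x,y\rangle}\dd(\nu-\mu)(x)\dd(\nu-\mu)(y)=\sum_{j\ge1}\frac{t^j\|\Delta_j\|^2}{j!}.
\]

\begin{lemma}[Comparison with moments]\label{lem:moment}
We have $\sS(\mu^\sigma,\nu^\sigma)\le C_0e^{2\lambda R^2}M(\lambda)$. For $0<t<1$, we have $M(t)\le8e^{4tR^2/(1-t)}\,\sS(\mu,\nu)$.
\end{lemma}
\begin{proof}
The first part uses the $\chi^2$ computation of \cite{WuYang}. Since $\bar\mu=0$, Jensen's inequality gives $\mu^\sigma\ge e^{-2\lambda R^2}\gamma_\sigma$. Therefore
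\[
\KL(\nu^\sigma\|\mu^\sigma)\le\int\frac{(\nu^\sigma-\mu^\sigma)^2}{\mu^\sigma}\le e^{2\lambda R^2}\int\frac{(\nu^\sigma-\mu^\sigma)^2}{\gamma_\sigma}=e^{2\lambda R^2}M(\lambda),
\]
and Lemma~\ref{lem:noisyupper} applies.

For the second part, take all $L^s$ norms with respect to $\gamma_1$. Let $h_x(y)=e^{\langle x,y\rangle-|x|^2/2}$ and $g=\int h_x\dd(\nu-\mu)(x)=(\nu^1-\mu^1)/\gamma_1$. The self-adjoint operator $Of(y)=\E f(\sqrt t\,y+\sqrt{1-t}\,Z)$ sends $h_x$ to $h_{\sqrt t x}$. Thus, with $f=O^2g$,
\[
M(t)=\|Og\|_2^2=\int f\dd(\nu^1-\mu^1).
\]
Nelson's hypercontractivity theorem \cite{Nelson} gives $\|f\|_{1+1/t}\le\|Og\|_2$. Also $\|h_x\|_{(1+t)/(1-t)}=e^{t|x|^2/(1-t)}$. By H\"older's inequality,
\[
\int f^2\dd(\mu^1+\nu^1)\le2e^{4tR^2/(1-t)}M(t).
\]
On the other hand, Theorem~\ref{thm:harnack} gives
\[
\int\frac{(\nu^1-\mu^1)^2}{\mu^1+\nu^1}\le2\int\big(\sqrt{\nu^1}-\sqrt{\mu^1}\big)^2\le2\KL(\mu^1\|\nu^1)\le4\sS(\mu,\nu).
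\]
By Cauchy--Schwarz, $M(t)^2$ is at most the product of the last two bounds.
\end{proof}

\paragraph{Part (c)}
Fix $t,\eta\in(0,1)$, suppose $\sS(\mu,\nu)\le\xi$, and let $n=\lceil(1+\eta)\ell(\xi)\rceil$. Since $\|\Delta_j\|\le2(2R)^j$,
\[
M(\lambda)\le(\lambda/t)^nM(t)+4\sum_{j>n}\frac{(4\lambda R^2)^j}{j!}.
\]
The last term is $e^{-(1+o(1))n\log n}=\xi^{1+\eta+o(1)}$. Lemma~\ref{lem:moment} gives $\sS(\mu^\sigma,\nu^\sigma)\le C\xi(\lambda/t)^n$ for small $\xi$. Letting $t\to1$ and $\eta\to0$ proves the upper bound. Multiplying $\xi$ by a constant, as the normalization does, changes $\ell(\xi)$ only by a factor $1+o(1)$.

\medskip
For parts (a) and (b), identify a complex sequence $(c_j)_{j\ge0}$ with the formal series $\sum c_ju^j$, and put
\[
|c|_t=\sum_{j\ge0}\frac{|c_j|\,t^{j/2}}{\sqrt{j!}}.
\]
This norm is submultiplicative, because $(i+j)!\ge i!\,j!$. For a unit vector $\theta\in\mathbb C^d$, let $c_j(\theta)=\int(\theta\cdot x)^j\dd(\nu-\mu)$. Then $|c_j(\theta)|\le\|\Delta_j\|$. For uniformly random $\theta$, the operator $\E[(\theta\theta^*)^{\otimes j}]$ is the projection onto the symmetric tensors divided by its rank, so $\|\Delta_j\|^2=\binom{j+d-1}{j}\E|c_j(\theta)|^2$. The binomial factor is polynomial in $j$. Hence, for any $t<1$ and $s>\lambda$, Lemma~\ref{lem:moment} gives
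\begin{equation}\label{eq:slice}
\sS(\mu^\sigma,\nu^\sigma)\le C\sup_\theta|c(\theta)|_s^2,\qquad \sup_\theta|c(\theta)|_t^2\le C\,\sS(\mu,\nu).
\end{equation}
The second inequality uses $|c(\theta)|_t^2\le M(t')/(1-t/t')$ for some $t'\in(t,1)$.

Say that a polynomial $Q$ \emph{annihilates} $c$ if the linear functional $z^j\mapsto c_j$ vanishes on all polynomial multiples of $Q$.

\begin{lemma}[Recurrent sequences]\label{lem:rec}
Let $0<t<s$ and $\eta>0$. Suppose $c$ is annihilated by $Q(z)=\prod_{i=1}^n(z-z_i)$ with all $|z_i|\le2R$. Then $|c|_s\le\Theta_n|c|_t$, where $\Theta_n=C((1+\eta)s/t)^{n/2}\ge1$.
\end{lemma}
\begin{proof}
By Newton's interpolation formula, the remainder of $z^j$ modulo $Q$ is $\sum_{l<n}\mathsf h_{j-l}(z_1,\dots,z_{l+1})\prod_{i\le l}(z-z_i)$. Here $\mathsf h_{j-l}$ is the complete homogeneous symmetric polynomial, which has $\binom jl$ monomials. The coefficient of $z^i$ in the remainder therefore has modulus at most
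\[
\sum_l\binom jl\binom li(2R)^{j-i}=\binom ji(4R)^{j-i}.
\]
So $|c_j|\le\sum_{i<n}\binom ji(4R)^{j-i}|c_i|$. Writing $j=i+l$, we get
\[
|c|_s\le\sum_{i<n}\frac{|c_i|s^{i/2}}{\sqrt{i!}}\sum_{l\ge0}\binom{i+l}{l}^{1/2}\frac{(4R\sqrt s)^l}{\sqrt{l!}}.
\]
Since $\binom{i+l}l\le(1+\eta)^{i+l}\eta^{-l}$, the inner sum is at most $C(1+\eta)^{i/2}$.
\end{proof}

\paragraph{Part (b)}
If $\mu,\nu\in\cP_m$, then $c(\theta)$ is annihilated by $\prod(z-\theta\cdot x)$, where $x$ runs over the at most $2m$ atoms of $\nu-\mu$. By \eqref{eq:slice} and Lemma~\ref{lem:rec}, $\cA(\cP_m)\le C((1+\eta)s/t)^{2m}$. Let $s\to\lambda$, $t\to1$ and $\eta\to0$.

\paragraph{Part (a)}
Let $\mu,\nu\in\cU_m$ have atoms $x_i$ and $y_i$. Fix $\theta$, and put $z_i=\theta\cdot x_i$, $w_i=\theta\cdot y_i$ and $\Lambda(u)=m\sum_{j\ge1}c_j(\theta)u^j/j$. As formal series,
\[
E:=e^\Lambda-1=\frac{\prod_i(1-z_iu)-\prod_i(1-w_iu)}{\prod_i(1-w_iu)}.
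\]
The numerator has degree at most $m$, so $z\prod_i(z-w_i)$ annihilates $E$. Fix $s'>s$, and let $\Theta=\Theta_{m+1}$ be the factor in Lemma~\ref{lem:rec} for the pair $t,s'$.

If $|\Lambda|_t\le1/(4\Theta)$, then $|E|_t\le2|\Lambda|_t$ and $|E|_{s'}\le2\Theta|\Lambda|_t\le\frac12$. Expanding $\Lambda=\log(1+E)$ gives $|\Lambda|_{s'}\le4\Theta|\Lambda|_t$. If instead $|\Lambda|_t>1/(4\Theta)$, then the bound $|c_j(\theta)|\le2(2R)^j$ gives $|\Lambda|_{s'}\le Cm\le4Cm\Theta|\Lambda|_t$.

We also have $m|c(\theta)|_s\le C|\Lambda|_{s'}$ and $|\Lambda|_t\le m|c(\theta)|_t$. In both cases, therefore, $|c(\theta)|_s\le Cm\Theta|c(\theta)|_t$. By \eqref{eq:slice},
\[
\cA(\cU_m)\le Cm^2\big((1+\eta)s'/t\big)^{m+1}.
\]
Let $s,s'\to\lambda$, $t\to1$ and $\eta\to0$. \qed

\section{Proof for the Lower Bounds in Theorem~\ref{thm:rate}}\label{app:lower}
After a rigid motion, $\Omega$ contains $[-r,r]\times\{0\}$ for some $r>0$. A product of optimal couplings has the form required in \ref{app:setup}, so it is optimal. Hence $\sT$ is additive over products, and a common factor $\delta_0$ or $\gamma_\sigma$ in the other $d-1$ coordinates does not change $\sS$. We may thus take $d=1$.

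\begin{lemma}[Upper bound for the clean divergence]\label{lem:clean}
For probability measures $\mu,\nu$ on $[-r,r]$,
\[
\sS(\mu,\nu)\le C\|a_\mu(\nu-\mu)\|_k^2=C\sum_{i\ge0}\frac1{i!}\Big(\int\frac{x^i}{F_\mu(x)}\dd(\nu-\mu)\Big)^2.
\]
\end{lemma}
This is a non-infinitesimal version of a bound on the Hessian in \cite{Lavenant}.
\begin{proof}
The equality follows from \eqref{eq:F}. Let $\rho=\|a_\mu(\nu-\mu)\|_k$, and apply Lemma~\ref{lem:dec} with $p=\mu$, $q=\nu$. Since $\langle a_\mu\mu,a_\mu(\nu-\mu)\rangle_k=\int\dd(\nu-\mu)=0$, we have $B\le\frac12\log(1+\rho^2)\le\rho^2/2$.

On $[-r,r]$ we have $a_\mu\le e^{2r^2}$ and $H_\mu\ge e^{-2r^2}$. The function $u(x)=\int H_\mu(x,y)\dd(\nu-\mu)(y)$ satisfies
\[
|u|\le e^{2r^2}\rho,\qquad\int u\dd\mu=0,\qquad\int H_\mu(x,y)\dd\nu(y)=1+u(x).
\]
If $\rho\le e^{-4r^2}$, then $(H_\mu(x,y)-u(x))\,\mu\otimes\nu$ is nonnegative and is a coupling of $\mu$ and $\nu$. Bounding $\KL$ by $\chi^2$ gives $I\le\iint u^2/H_\mu\dd\mu\dd\nu\le e^{6r^2}\rho^2$. If $\rho>e^{-4r^2}$, then $\sS(\mu,\nu)\le\sT(\mu,\nu)\le2r^2\le C\rho^2$.
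\end{proof}

Let $\mathcal C$ be the set of symmetric probability measures on $[-r,r]$ with variance at least $r^2/12$.

\begin{lemma}[The noisy divergence detects a pole]\label{lem:pole}
There are $c>0$ and a compact subset $\mathcal Z$ of the open upper half-plane, depending only on $r$ and $\sigma$, with the following property. For each $\mu\in\mathcal C$ there is $\zeta\in\mathcal Z$ such that, for all probability measures $\nu$ on $[-r,r]$,
\[
\sS(\mu^\sigma,\nu^\sigma)\ge c\,\Big|\int V\dd(\nu-\mu)\Big|^2,\qquad\text{where}\quad V(z)=\int_\R\frac{\gamma_\sigma(y-z)}{y-\zeta}\dd y.
\]
\end{lemma}
\begin{proof}
Let $p=\mu^\sigma$, $F=F_p$ and $b=p/F$, viewing $p$ and $b$ as densities. By uniqueness of the potentials, $F$ is even. Convexity and \eqref{eq:abound} give
\begin{equation}\label{eq:Flow}
F(x)\ge F(0)\ge e^{-(r^2+\sigma^2)/2}\qquad(x\in\R).
\end{equation}

\emph{Step 1: $F$ has a zero in a fixed compact set.}
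Suppose there were $\mu_n\in\mathcal C$ whose functions $F_n$ have no zero in $|z|\le n$. Recall that $|F_n(z)|\le e^{|z|^2/2}$. Along a subsequence, $\mu_n\to\mu_\infty\in\mathcal C$ weakly and $F_n\to F_\infty$ locally uniformly. By \eqref{eq:Flow} and Hurwitz's theorem, $F_\infty$ has no zeros. By Hadamard's factorization theorem, $F_\infty(z)=e^{\alpha z^2+\beta}$ with $\alpha,\beta$ real. Dominated convergence in \eqref{eq:F}, justified by \eqref{eq:Flow}, gives
\[
e^{-\alpha t^2+\beta}=\int e^{\mathrm itx}\,\frac{\mu_\infty^\sigma(x)}{F_\infty(x)}\dd x\qquad(t\in\R).
\]
So $\mu_\infty^\sigma/F_\infty$ is a multiple of a Gaussian density, and hence $\mu_\infty^\sigma$ is Gaussian. Dividing characteristic functions shows that $\mu_\infty$ is Gaussian or a Dirac mass. Neither lies in $\mathcal C$, which is a contradiction.

Thus $F$ has a zero $\zeta$ with $|\zeta|\le Y$, where $Y$ depends only on $r$ and $\sigma$. Cauchy's estimate bounds $F'$ on this disc uniformly over $\mathcal C$, so \eqref{eq:Flow} gives $|\operatorname{Im}\zeta|\ge c$. The zeros come in conjugate pairs, so we may take $\operatorname{Im}\zeta>0$.

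\emph{Step 2: $1/(y-\zeta)$ is a conditional expectation of a bounded function.}
For $x\ge0$, we have $(\log p)'(x)\le\lambda(r-x)$ and $(\log F)'(x)\ge0$. Therefore
\begin{equation}\label{eq:decay}
b(x+s)\le b(x)\,e^{\lambda(rs-s^2/2)}\qquad(x,s\ge0).
\end{equation}
Since $\int_\R e^{\zeta s}b(x+s)\dd s=e^{-\zeta x}F(\zeta)=0$, the following two expressions agree:
\[
g(x):=\int_0^\infty e^{\zeta s}b(x+s)\dd s=-\int_0^\infty e^{-\zeta s}b(x-s)\dd s .
\]
Use the first for $x\ge0$ and the second for $x\le0$. As $b$ is even, \eqref{eq:decay} gives $|g|\le Cb$, with $C=\int_0^\infty e^{Ys+\lambda(rs-s^2/2)}\dd s$.

Also $g'=-\zeta g-b$. Multiply by $e^{xy}$ and integrate by parts. The boundary terms vanish by \eqref{eq:decay}, so $(y-\zeta)\int e^{xy}g(x)\dd x=F(y)$ for real $y$. Thus $w=g/b$ satisfies
\[
|w|\le C,\qquad\int w\dd\kappa_p^y=\frac1{y-\zeta}.
\]

\emph{Step 3: conclusion.}
Let $q=\nu^\sigma$. The first marginal of $H_p\cdot p\otimes q$ is $\tilde q=\int\kappa_p^y\dd q(y)$. By Lemma~\ref{lem:dec}, data processing and Pinsker's inequality,
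\[
\sS(p,q)\ge I\ge\KL(p\|\tilde q)\ge\tfrac12\|p-\tilde q\|_{L^1}^2\ge c\,\Big|\int w\dd(\tilde q-p)\Big|^2.
\]
By Step 2, the last integral equals $\int(y-\zeta)^{-1}\dd(q-p)(y)=\int V\dd(\nu-\mu)$.
\end{proof}

We next recall two facts about divided differences \cite{deBoor}. Let $x_0,x_1,\dots$ lie in $[-r,r]$, with repetitions allowed, and let $\Phi$ be entire. For any $\rho>r$,
\[
\Phi[x_0,\dots,x_j]=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}\frac{\Phi(z)\dd z}{\prod_{i\le j}(z-x_i)}.
\]
Since the nodes are bounded, the Newton series $\sum_j\Phi[x_0,\dots,x_j]\prod_{i<j}(z-x_i)$ converges to $\Phi(z)$ for every $z$. Say that $\Phi$ has \emph{growth $\alpha$} if $|\Phi(z)|\le\exp(\alpha|z|^2/2+C(1+|z|))$. For such $\Phi$, the choice $\rho=r+\sqrt{(j+1)/\alpha}$ and Stirling's formula give
\begin{equation}\label{eq:cauchy}
|\Phi[x_0,\dots,x_j]|\le e^{C'\sqrt{j+1}}\,\frac{\alpha^{j/2}}{\sqrt{j!}} .
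\end{equation}
The next lemma shows that this bound is nearly attained by the functions we need.

\begin{lemma}[A large divided difference]\label{lem:dd}
Let $\mu\in\mathcal C$, let $V$ be as in Lemma~\ref{lem:pole}, and let $\Psi$ be $F_\mu V$ or $F_\mu^2V'$. For $\eta\in(0,1)$, every $n\ge n_0(\eta,r,\sigma)$ and every sequence of nodes in $[-r,r]$, there is $j$ with $|j-n|\le\eta n$ and
\[
|\Psi[x_0,\dots,x_j]|\ge e^{-C\sqrt n\log n}\,\frac{\lambda^{j/2}}{\sqrt{j!}} .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:abound} and \eqref{eq:F}, $e^{-r^2/2}\le F_\mu(0)\le1$ and $|F_\mu(z)|\le e^{r|z|}$. The function $V$ is entire, with
\begin{equation}\label{eq:V}
|V(z)|\le\frac{e^{\lambda|z|^2/2}}{\operatorname{Im}\zeta},\qquad V'(z)=\lambda\big(1+(\zeta-z)V(z)\big).
\end{equation}
So $\Psi$ has growth $\lambda$. By \eqref{eq:cauchy}, the numbers $\beta_j=|\Psi[x_0,\dots,x_j]|\sqrt{j!}\,\lambda^{-j/2}$ satisfy $\beta_j\le e^{C\sqrt{j+1}}$.

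We now find a point where $\Psi$ is large. Let $T=\sqrt{n/\lambda}$, and apply the three circles theorem to $F_\mu$ on the circles of radii $1,T,2T$ around $\mathrm iT$. The middle circle passes through $0$. With $\vartheta=\log2/\log(2T)$, we get
\[
-\frac{r^2}2\le\vartheta\log\max_{|z-\mathrm iT|=1}|F_\mu(z)|+3rT.
\]
Hence some $z_*$ with $|z_*-\mathrm iT|=1$ has $|F_\mu(z_*)|\ge e^{-CT\log T}$. For large $n$, moving the contour defining $V(z_*)$ to the horizontal line through $z_*$ crosses the pole, so
\[
V(z_*)=2\pi\mathrm i\,\gamma_\sigma(\zeta-z_*)+\int_\R\frac{\gamma_\sigma(y)}{z_*+y-\zeta}\dd y .
\]
The integral has modulus at most $1$, and $|\gamma_\sigma(\zeta-z_*)|\ge e^{\lambda T^2/2-CT}$. Using \eqref{eq:V} for $V'$, we obtain $|\Psi(z_*)|\ge e^{n/2-C\sqrt n\log n}$ for both choices of $\Psi$.

Let $s=\lambda(T+1+r)^2=n+O(\sqrt n)$, and let $\mathsf p_j=e^{-s}s^j/j!$ be the Poisson weights. The Newton series at $z_*$ gives $|\Psi(z_*)|\le e^{s/2}\sum_j\beta_j\sqrt{\mathsf p_j}$. Therefore
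\[
\sum_j\beta_j\sqrt{\mathsf p_j}\ge e^{-C\sqrt n\log n}.
\]
For $|j-n|>\eta n$ and large $n$, the Chernoff bound gives $\mathsf p_j\le e^{-c(n+j)}$. Since $\beta_j\le e^{C\sqrt{j+1}}$, these indices contribute at most $e^{-cn}$ in total, for a smaller $c$. At most $2n+1$ indices remain, and $\mathsf p_j\le1$, so one of them has the required size.
\end{proof}

\paragraph{The perturbations}
Let $\lambda>1$. Let $\mu$ be uniform on $m\ge2$ equally spaced points $-r/2=u_1<\dots<u_m=r/2$. Then $\mu\in\mathcal C$. Write $F=F_\mu$, and note that $e^{-2r^2}\le F\le e^{r^2}$ on $[-r,r]$. Given nodes and an index $j$, define
\begin{align*}
L_1(\phi)&=(F\phi)[x_0,\dots,x_j]-F[x_0,\dots,x_j]\,\phi(x_0),\\
L_2(\phi)&=(F^2\phi')[x_0,\dots,x_j].
\end{align*}
Both functionals have real coefficients and vanish on constants. Put
\[
\|L\|_*^2=\sum_{i\ge0}\frac{L(x^i/F)^2}{i!}.
\]
By duality, $\|L\|_*$ is the supremum of $|L(G/F)|$ over polynomials $G=\sum g_ix^i/\sqrt{i!}$ with $\sum g_i^2\le1$. These satisfy $|G(z)|\le e^{|z|^2/2}$. So $G$, $F$ and $F^2(G/F)'=G'F-GF'$ all have growth $1$, with uniform constants. By \eqref{eq:cauchy}, for $L=L_1$ and $L=L_2$,
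\begin{equation}\label{eq:small}
\|L\|_*^2\le\frac{e^{C\sqrt{j+1}}}{j!}.
\end{equation}
Fix $\eta\in(0,1)$. For large $n$, choose $j$ by Lemma~\ref{lem:dd}, using $\Psi=FV$ for $L_1$ and $\Psi=F^2V'$ for $L_2$. The second term of $L_1(V)$ is at most $e^{C\sqrt{j+1}}/\sqrt{j!}$ by \eqref{eq:cauchy}, which is negligible because $\lambda>1$. In both cases,
\begin{equation}\label{eq:large}
|L(V)|^2\ge\frac{\lambda^{(1-\eta)n-o(n)}}{j!}.
\end{equation}

\paragraph{Parts (a) and (b)}
For (a), take $L=L_2$, nodes beginning with $u_1,\dots,u_m$, and $n=\lfloor(m-1)/(1+\eta)\rfloor$. For (b), take $L=L_1$, nodes beginning with $u_1,u_1,\dots,u_m,u_m$, and $n=\lfloor(2m-1)/(1+\eta)\rfloor$. Since $j\le(1+\eta)n$, only the listed nodes enter $L$. Hence
\[
L(\phi)=\sum_{i=1}^m\big(w_i\phi(u_i)+v_i\phi'(u_i)\big),\qquad\sum_iw_i=0,
\]
and all $w_i$ vanish in case (a). For small $h>0$, the measure
\[
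\nu_h=\sum_{i=1}^m\Big(\frac1m+hw_i\Big)\delta_{u_i+hmv_i}
\]
belongs to $\cU_m$ in case (a) and to $\cP_m$ in case (b). As $h\to0$,
\[
h^{-1}\int V\dd(\nu_h-\mu)\to L(V)\ne0,\qquad h^{-1}\|a_\mu(\nu_h-\mu)\|_k\to\|L\|_* .
\]
The second limit holds because $x\mapsto(x^i/(F(x)\sqrt{i!}))_{i\ge0}$ is a differentiable map into $\ell^2$. Lemmas~\ref{lem:clean} and \ref{lem:pole}, with \eqref{eq:small} and \eqref{eq:large}, now give
\begin{equation}\label{eq:ratio}
\liminf_{h\to0}\frac{\sS(\mu^\sigma,\nu_h^\sigma)}{\sS(\mu,\nu_h)}\ge c\,\frac{|L(V)|^2}{\|L\|_*^2}\ge\lambda^{(1-\eta)n-o(n)}.
\end{equation}
Letting $m\to\infty$ and then $\eta\to0$ proves both lower bounds.

\paragraph{Part (c)}
Take $m=\lfloor(1-\eta)\ell(\xi)\rfloor$, $L=L_1$, nodes beginning with $u_1,\dots,u_m$, and $n=\lfloor(m-1)/(1+\eta)\rfloor$. The nodes entering $L$ are distinct, so $L$ is a signed measure of total mass zero on the atoms of $\mu$. Their spacing is $d_0=r/(m-1)$. The weights of the divided difference have modulus
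\[
\frac{d_0^{-j}}{i!\,(j-i)!}\le\frac{(2/d_0)^j}{j!}\le e^{2/d_0}.
\]
Thus the weights of $L$ are at most $e^{Cm}=\xi^{-o(1)}$ in modulus.

Put $h=\sqrt{\xi\,j!}\,e^{-C'\sqrt m}$ and $\nu=\mu+hL$. Since $j!\le m!=\xi^{-(1-\eta)+o(1)}$, we have $h\le\xi^{\eta/2-o(1)}$. So $\nu$ is a probability measure for small $\xi$. If $C'$ is large enough, Lemma~\ref{lem:clean} and \eqref{eq:small} give $\sS(\mu,\nu)\le\xi$. Lemma~\ref{lem:pole} and \eqref{eq:large} give
\[
\sS(\mu^\sigma,\nu^\sigma)\ge ch^2|L(V)|^2\ge\xi\,\lambda^{(1-\eta)n-o(n)}.
\]
Letting $\xi\to0$ and then $\eta\to0$ completes the proof. \qed

\section{Proof for Theorem~\ref{thm:cluster}}\label{app:cluster}
(a) Noise preserves means. By \eqref{eq:mean}, an entry of $\mathbf D^\sigma$ between different groups is at least $|\bar\mu_i-\bar\mu_j|^2$. Since $\Gamma\ge\cA(\mathcal Q)$, this exceeds every entry of $\mathbf D^\sigma$ within a group. So the graph consists of one clique on each group.

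(b) Use \eqref{eq:ratio} in case (a), with $\eta$ tending to zero slowly. This gives $\Gamma_m=\lambda^{m-o(m)}>1$ and, for each large $m$, pairs $\mu,\nu\in\cU_m$ such that
\[
S_\varepsilon(\mu^\sigma,\nu^\sigma)\ge5\Gamma_ms,\qquad s:=S_\varepsilon(\mu,\nu)>0.
\]
Taking $h$ small makes $s$ arbitrarily small and puts all atoms arbitrarily close to $[-r/2,r/2]$. Let $\mu_+,\nu_+$ be the translates of $\mu,\nu$ by $2\sqrt{\Gamma_ms}$ along the segment. For small $h$ they lie in $\cU_m$.

The first group consists of $l$ copies each of $\mu$ and $\nu$. The second consists of $l$ copies each of $\mu_+$ and $\nu_+$. By \eqref{eq:mean}, $|\bar\mu-\bar\nu|\le\sqrt s$. Means in different groups are therefore at distance at least $2\sqrt{\Gamma_ms}-\sqrt s>\sqrt{\Gamma_ms}$. So the family is $\Gamma_m$-separated, and DDSC recovers it from $\mathbf D$.

After noise, \eqref{eq:mean} gives
\[
S_\varepsilon(\mu^\sigma,\mu_+^\sigma)=S_\varepsilon(\nu^\sigma,\nu_+^\sigma)=4\Gamma_ms.
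\]
It also shows that the divergence from either of $\mu^\sigma,\mu_+^\sigma$ to either of $\nu^\sigma,\nu_+^\sigma$ is at least
\[
S_\varepsilon(\mu^\sigma,\nu^\sigma)-|\bar\mu-\bar\nu|^2\ge5\Gamma_ms-s>4\Gamma_ms.
\]
Hence the $(2l-1)$-nearest neighbor graph of $\mathbf D^\sigma$ consists of two cliques. One contains the copies of $\mu$ and $\mu_+$, and the other contains the copies of $\nu$ and $\nu_+$. DDSC returns these cliques, and each contains half of each true group. \qed

\end{document}
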